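# Lipschitz Residuals of Linear Koopman Models and Feedforward Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Koopman model predictive control describes the error of a lifted linear model by its Lipschitz constants. This paper determines how small these constants can be made by choosing the observables. The plant is a smooth discrete-time system with $n$ states whose linearization is invertible and controllable, with additive disturbances counted as inputs. The lifting is any bi-Lipschitz function of the state, of any dimension, and the error is measured over at least $2n$ steps. The answer depends on the least number $r$ of linear blocks in a local feedforward cascade form of the plant. If no such form exists, the Lipschitz constant with respect to the lifted state has a positive lower bound common to all liftings. If $2\le r<\infty$, its optimal value near the equilibrium, over liftings of condition number at most $\kappa$, has exact order $\kappa^{-1/(r-1)}$, and $n$ observables attain this order. For analytic plants with full-dimensional disturbances, the law holds on the whole constraint set and $r$ is found by linear algebra. The horizon $2n$ cannot be shortened in general. Finally, for a class of unstable single-input plants, every sufficiently accurate model violates the small-gain condition for all feedback gains, provided that the model matrices are bounded and the lifting is differentiable at the origin.

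## 1 Introduction

Model predictive control (MPC) is easiest to implement when the prediction model is linear. For nonlinear plants, linear predictors acting on a lifted state were introduced into MPC in [1] by means of Koopman operators. In [2], Zhang, Pan, Scattolini, Yu and Xu combined these predictors with the tube-based MPC of [3] to obtain a robust scheme, called r-KMPC.

The analysis of r-KMPC uses the Lipschitz constants $L_s$ and $L_u$ of the model residual with respect to the lifted state and the input. They bound the uncertainty sets and enter a small-gain condition for convergence. A regression that penalizes them was also proposed in [2], and Remark 5 there considers the case where their infima vanish. Which plants admit this limit, if the observables are free, was not examined.

In a separate line of work, exact linear liftings have been studied. Lifting a controlled system was shown in [4] to give, in general, an input matrix that depends on the state. The discrete-time plants with an exact linear embedding containing the state were characterized in [5]: all their nonlinearities are generated by an autonomous subsystem. In [6], continuous-time plants with such an embedding were proven to be affine under a weak controllability condition, and upper bounds on the bias of a given dictionary were derived. In [7], the controllable subspace of an exact lifting was shown to have dimension at most $n$. First-order matching at the equilibrium was used in [8] to transfer stability from the model to the plant.

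The exact results do not decide whether $L_s$ can be made arbitrarily small, because the dimension and conditioning of the lifting may degenerate along a minimizing sequence. To our knowledge, neither the class of such plants nor the optimal rate has been determined.

This paper makes two contributions, for smooth plants with an invertible, controllable linearization and for bi-Lipschitz liftings.

The first is a characterization with a sharp rate. Near the equilibrium, the residual over $2n$ steps can have an arbitrarily small Lipschitz constant exactly when the plant is a feedforward cascade of linear blocks. This class is strictly larger than that of exactly liftable plants. The number of blocks fixes the optimal trade-off between accuracy and conditioning, and additional observables can improve only the constant (Theorems 1 and 2).

The second concerns the closed loop. For undisturbed single-input plants with an unstable mode deep in the cascade, a sufficiently small $L_s$ rules out the small-gain condition. This holds for all models with a bounded system matrix and a lifting differentiable at the origin (Theorem 3).

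Several ingredients are classical. Cascades of linear systems appear in realization theory [9] and in forwarding designs [10], and discrete-time feedforward forms were studied in [11]. Weakening a triangular coupling by diagonal scaling is standard. Building coordinates from the input-to-state map is familiar from exact linearization [12], and comparing Jacobians along closed paths follows an idea of Livšic [13]. The new step is Proposition 2, which extracts the cascade from approximate models with constants independent of their dimension.

Section 2 states the problem and Section 3 contains the main results. Section 4 treats the three plants of [2] and a three-block cascade, and Section 5 concludes. Short horizons are analyzed in the Appendix.

**Notation:** Vector norms are Euclidean and matrix norms are induced. We write $\rho(M)$ for the spectral radius, $\|M|_{\mathcal E}\|$ for the norm of $M$ restricted to a subspace $\mathcal E$, and $e_i$ for the unit vectors. The Jacobian and the least Lipschitz constant of a map $\Psi$ are $D\Psi$ and $\operatorname{Lip}(\Psi)$. Stacked vectors are written $(z_1,\dots,z_r)$.

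## 2 Modeling problem and preliminaries

### 2.1 Plant

The plant is

$$x^+=f(x,u)+w_o=:f_p(x),\qquad x\in\mathcal X\subset\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m .\tag{1}$$

The sets $\mathcal X$ and $\mathcal U$ are compact convex neighborhoods of the origin, $f$ is $C^\infty$ near $\mathcal X\times\mathcal U$, and $f(0,0)=0$. Two cases are treated together.

- In the *nominal case*, $w_o=0$ and $p=u\in\mathcal P:=\mathcal U$.
- In the *disturbed case*, $p=(u,w_o)\in\mathcal P:=\mathcal U\times\mathcal W_o$, where $\mathcal W_o$ is a compact convex neighborhood of the origin in $\mathbb R^n$.

For a sequence $\mathbf p=(p_0,\dots,p_{k-1})$, let $f_{\mathbf p}=f_{p_{k-1}}\circ\dots\circ f_{p_0}$. Put $J(x,u)=\partial_xf(x,u)$, $A_0=J(0,0)$ and $B_0=\partial_pf_p(0)|_{p=0}$.

**Assumption 1.** The matrix $A_0$ is invertible and the pair $(A_0,B_0)$ is controllable.

Let $\nu\le n$ be the least integer with $\operatorname{rank}[B_0\ \cdots\ A_0^{\nu-1}B_0]=n$. In the disturbed case, controllability is automatic and $\nu=1$. Invertibility holds for exactly sampled systems and for Euler discretizations with a small step.

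**Definition 1 (Feedforward depth).** A *cascade form with $r$ blocks* is a smooth local coordinate system $z=\Theta(x)=(z_1,\dots,z_r)$, with $\Theta(0)=0$, such that for small $(x,p)$

$$z_i^+=A_iz_i+g_i(z_1,\dots,z_{i-1},p),\qquad i=1,\dots,r,\tag{2}$$

with constant matrices $A_i$ and smooth maps $g_i$. The *depth* of the plant is the least such $r$, and is $\infty$ if no cascade form exists.

A cascade form is *valid on* $\mathcal X\times\mathcal P$ if $\Theta$ is bi-Lipschitz on $\mathcal X$ and (2) holds, with Lipschitz $g_i$, whenever $x,x^+\in\mathcal X$ and $p\in\mathcal P$. Every cascade form is valid on sufficiently small sets.

### 2.2 Preliminaries on Koopman models

A *Koopman model* is a triple $(\Psi,A,B)$, where $\Psi:\mathcal X\to\mathbb R^{n_\psi}$ is Lipschitz, has a Lipschitz inverse on its image, and satisfies $\Psi(0)=0$. The order $n_\psi$ is arbitrary, and no linear decoder is required. The *condition number* is

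$$\kappa(\Psi)=\operatorname{Lip}(\Psi)\operatorname{Lip}(\Psi^{-1})\ge1 .$$

For $x,f_p(x)\in\mathcal X$, the residual is $w(x,p)=\Psi(f_p(x))-A\Psi(x)-Bp$. Let $L_s$ and $L_u$ be the least constants with

$$\|w(x,p)-w(x',p)\|\le L_s\|\Psi(x)-\Psi(x')\|,\qquad \|w(x,p)-w(x,p')\|\le L_u\|p-p'\|.\tag{3}$$

These are the constants that the penalized regression of [2] estimates from pairs of samples, with control and disturbance grouped together. Since MPC iterates the model, we also use a multi-step version of $L_s$.

**Definition 2 (Residual constant over a horizon).** $\Lambda_N$ is the least constant such that

$$\big\|\Psi(f_{\mathbf p}(x))-\Psi(f_{\mathbf p}(x'))-A^k\big(\Psi(x)-\Psi(x')\big)\big\|\le\Lambda_N\|\Psi(x)-\Psi(x')\|\tag{4}$$

for all $k\le N$, all $\mathbf p\in\mathcal P^k$, and all $x,x'$ whose trajectories under $\mathbf p$ stay in $\mathcal X$.

Thus $\Lambda_1=L_s$. Suppose that $\|A\|\le a$. The difference of two lifted trajectories obeys $\|\delta_{t+1}-A\delta_t\|\le L_s\|\delta_t\|$, so $\|\delta_t\|\le(a+L_s)^t\|\delta_0\|$. Summing the one-step errors gives

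$$L_s\le\Lambda_N\le N(a+1)^{N-1}L_s\qquad\text{if }\|A\|\le a,\ L_s\le1.\tag{5}$$

For bounded model matrices, every result on $\Lambda_N$ is therefore a result on $L_s$.

**Remark 1.** Multiplying $\Psi$ and $B$ by $\theta>0$ multiplies $L_u$ by $\theta$ and leaves $A$, $L_s$, $\Lambda_N$ and $\kappa$ unchanged. Hence $L_u$ can always be made small, and the question concerns $L_s$. Also, $B$ does not appear in (4), so the lower bounds on $\Lambda_N$ cover models in which $Bp$ is replaced by any function of $p$.

**Remark 2.** Without inputs, raising the order removes the residual. Let $f:\mathcal X\to\mathcal X$ be $\ell$-Lipschitz and let $a>\ell$. Take the scaled iterates $\Psi=(x,f/a,\dots,f^j/a^j)$, in the spirit of [14], and let $A$ be $a$ times the block shift. Then $L_s\le a(\ell/a)^{j+1}$, while $\kappa\le(1-\ell^2/a^2)^{-1/2}$ for all $j$.

## 3 Optimal Lipschitz residuals

We begin with inequalities that every Koopman model obeys. They lead to the optimal lifting, and then to a restriction on closed-loop certificates. All constants may depend on the plant, on $\mathcal X$ and $\mathcal P$, and on $N$, but never on the model or its order.

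### 3.1 Constraints on Koopman models

By Rademacher's theorem, $\Psi$ is differentiable almost everywhere. For each model, fix points of differentiability $b_j\to0$ such that $D\Psi(b_j)$ converges, and call the limit $P$. If $\Psi$ is differentiable at the origin, take $b_j=0$. In either case,

$$\|v\|/\operatorname{Lip}(\Psi^{-1})\le\|Pv\|\le\operatorname{Lip}(\Psi)\|v\|,\qquad v\in\mathbb R^n.\tag{6}$$

Call a sequence $\mathbf p$ *regular* if its entries are interior to $\mathcal P$, its trajectory from the origin is interior to $\mathcal X$, and $\partial_{\mathbf p}f_{\mathbf p}(0)$ has rank $n$. Write $M_{\mathbf p}=Df_{\mathbf p}(0)$. A *loop* is a regular sequence with $f_{\mathbf p}(0)=0$. Under Assumption 1, all sufficiently small sequences of a given length $k\ge\nu$ are regular, and the zero sequence is a loop with $M_{\mathbf 0}=A_0^k$.

**Lemma 1 (Transport of Jacobians).** Let Assumption 1 hold. Let $\mathbf p$ be regular of length $k$, where $\nu\le k\le N$, and put $x=f_{\mathbf p}(0)$. For all $v\in\mathbb R^n$:

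(a) if $\Psi$ is differentiable at $x$, then $\|D\Psi(x)M_{\mathbf p}v-PA_0^kv\|\le2\Lambda_N\|Pv\|$;

(b) if $\mathbf p$ is a loop, then $\|P(M_{\mathbf p}-A_0^k)v\|\le2\Lambda_N\|Pv\|$.

**Proof.** Put $x_j=x$ in case (a) and $x_j=b_j$ in case (b). The map $(b,\mathbf q)\mapsto(b,f_{\mathbf q}(b))$ is a submersion at $(0,\mathbf p)$. Hence, for large $j$, there are $\mathbf p_j\to\mathbf p$ with $f_{\mathbf p_j}(b_j)=x_j$. Apply (4) to $\mathbf p_j$ and the initial states $b_j+tv$ and $b_j$. Dividing by $t$ and letting $t\downarrow0$ gives

$$\|D\Psi(x_j)Df_{\mathbf p_j}(b_j)v-A^kD\Psi(b_j)v\|\le\Lambda_N\|D\Psi(b_j)v\|.$$

In the limit, $D\Psi(x)M_{\mathbf p}v$ in case (a), and $PM_{\mathbf p}v$ in case (b), lie within $\Lambda_N\|Pv\|$ of $A^kPv$. The zero loop shows that $PA_0^kv$ does too. The triangle inequality proves both claims. $\square$

**Proposition 1 (Loop bound).** Let Assumption 1 hold. Let $\mathbf p_1,\dots,\mathbf p_i$ be loops of lengths $k_l\in[\nu,N]$, and put $\Pi=(M_{\mathbf p_1}-A_0^{k_1})\cdots(M_{\mathbf p_i}-A_0^{k_i})$. Every Koopman model satisfies

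$$\Lambda_N\ge\tfrac12\max\{\rho(\Pi),\ \|\Pi\|/\kappa(\Psi)\}^{1/i}.\tag{7}$$

**Proof.** Lemma 1(b) and (6) give $\|\Pi^j\|\le\kappa(\Psi)(2\Lambda_N)^{ij}$ for all $j\ge1$. The case $j=1$ gives one bound. Taking $j$-th roots and letting $j\to\infty$ gives the other. $\square$

Part (a) of Lemma 1 carries more information, because it can be integrated. A *triangular chart* is a smooth local coordinate system $(y,\xi)$, centered at the origin, in which the plant reads

$$y^+=g(y,p),\qquad \xi^+=h(y,\xi,p)$$

for small $(x,p)$. The variable $y$ may be absent. The *fiber space* of the chart is the $A_0$-invariant subspace $\mathcal E=\ker Dy(0)$.

**Proposition 2 (Extraction of a linear block).** Let Assumption 1 hold and let $N\ge n+\nu$. Consider a triangular chart $(y,\xi)$ with $\mathcal E\ne\{0\}$. Using the plant alone, one can construct a triangular chart $((y,z),\xi')$, with fiber space $\mathcal E'\subseteq\mathcal E$, in which

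$$z^+=\bar Az+\bar g(y,p)\tag{8}$$

for a constant matrix $\bar A$. Either $z$ or $\xi'$ may be absent. Moreover, there is $c_0>0$ such that every Koopman model satisfies

$$\|P|_{\mathcal E'}\|\le c_0\Lambda_N\|P|_{\mathcal E}\|.\tag{9}$$

**Proof.** Express the plant, $\Psi$ and $P$ in the chart, and write $x=(y,\xi)$. By the chain rule, Lemma 1 keeps its form. The norms in (9) change only by fixed factors.

Let $Q$ consist of the columns of $P$ that correspond to $\xi$, and set

$$\eta=\Lambda_N\|Q\|,\qquad H=\partial_\xi h(0,0,0).$$

The matrix $H$ is invertible because $A_0$ is. Below, $O(\eta)$ denotes a quantity whose norm is at most a model-independent constant times $\eta$. All neighborhoods are also chosen independently of the model.

*Step 1: a coordinate in which every lifting is nearly linear along the fibers.* The submersion theorem provides a smooth map $\sigma$ from small states to sequences of length $\nu$, with $\sigma(0)=0$ and $f_{\sigma(x)}(0)=x$. By triangularity, $M_{\sigma(x)}(0,v)=(0,M(x)v)$ for a smooth matrix $M(x)$ with $M(0)=H^\nu$. On a small product of balls, define

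$$\Omega(x)=H^\nu M(x)^{-1},\qquad \zeta(y,\xi)=\int_0^1\Omega(y,t\xi)\,\xi\,dt.\tag{10}$$

We have $\zeta(y,0)=0$ and $\partial_\xi\zeta(0,0)=I$. Hence $(y,\zeta)$ is a triangular chart with the same differential at the origin as $(y,\xi)$.

Fix a small sequence $\mathbf q$ of length $i\in\{0,\dots,n\}$. For small $x$, the concatenation of $\sigma(x)$ and $\mathbf q$ is regular, has length $\nu+i\le N$, and ends at $f_{\mathbf q}(x)$. Applying Lemma 1(a) to the vectors $(0,M(x)^{-1}v)$ gives

$$\partial_\xi(\Psi\circ f_{\mathbf q})(x)=QH^i\Omega(x)+O(\eta)\tag{11}$$

whenever $\Psi$ is differentiable at $f_{\mathbf q}(x)$. Since $f_{\mathbf q}$ is a local diffeomorphism, (11) holds for almost every small $x$.

For each $t\in(0,1]$, the invertible linear map $(y,\xi)\mapsto(y,t\xi)$ preserves null sets. By Fubini's theorem, for almost every $(y,\xi)$, (11) holds at $(y,t\xi)$ for almost every $t$. The function $t\mapsto\Psi(f_{\mathbf q}(y,t\xi))$ is Lipschitz, so integration gives

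$$\Psi(f_{\mathbf q}(y,\xi))-\Psi(f_{\mathbf q}(y,0))=QH^i\zeta(y,\xi)+O(\eta).\tag{12}$$

By continuity, (12) holds for all small $(y,\xi)$.

*Step 2: the remaining nonlinearity has little weight in the lifting.* In the chart $(y,\zeta)$, write

$$\zeta^+=H\zeta+\gamma(y,p)+R(x,p),\qquad R(x,p)=0\ \text{ when }\zeta=0.\tag{13}$$

The span of the values of $R$ on a neighborhood of the origin decreases as the neighborhood shrinks. It is therefore eventually equal to a fixed subspace $\mathcal R$. We prove by induction that

$$\|QH^l|_{\mathcal R}\|=O(\eta),\qquad l=0,\dots,n-1.\tag{14}$$

Assume (14) for all exponents below $l$. Take a small sequence $\mathbf q$ of length $i=l+1$. Let $x_t$ and $x_t'$ be its trajectories from the small states $(y,\zeta_0)$ and $(y,0)$. They have the same $y$-component at all times. Using (12) with the empty sequence at $x_i$ and at $x_i'$, we get

$$\Psi(x_i)-\Psi(x_i')=Q(\zeta_i-\zeta_i')+O(\eta).$$

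By (12) with $\mathbf q$, the same difference equals $QH^i\zeta_0+O(\eta)$. Thus $Q(\zeta_i-\zeta_i'-H^i\zeta_0)=O(\eta)$. On the other hand, (13) gives

$$\zeta_i-\zeta_i'-H^i\zeta_0=H^lR(x_0,q_0)+\sum_{t=1}^{l}H^{l-t}\big[R(x_t,q_t)-R(x_t',q_t)\big].$$

The bracketed vectors are bounded and belong to $\mathcal R$. By the induction hypothesis, $Q$ maps the sum to $O(\eta)$. Hence $QH^lR(x_0,q_0)=O(\eta)$ for all small $(x_0,q_0)$. Finitely many vectors $R(x_0,q_0)$, chosen independently of the model, form a basis of $\mathcal R$. This proves (14).

*Step 3: passage to the quotient.* Put $\mathcal R'=\sum_{l=0}^{n-1}H^l\mathcal R$. This subspace is $H$-invariant by the Cayley–Hamilton theorem, and $\|Q|_{\mathcal R'}\|=O(\eta)$ by (14). Choose linear coordinates $\zeta\mapsto(z,\xi')$ with $\mathcal R'=\{z=0\}$. Since $R$ takes values in $\mathcal R'$, equation (13) implies (8). The new fiber space corresponds to $\mathcal R'$, which gives (9). $\square$

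### 3.2 Optimal lifting design

Proposition 2 is iterated in the following construction, which uses only the behavior of $f$ near the origin.

> **Algorithm 1: Construction of the cascade**
>
> **1)** Set $i=0$, $\xi=x$ and $\mathcal E_0=\mathbb R^n$, with $y$ absent.
>
> **2)** Apply Proposition 2 and set $\mathcal E_{i+1}=\mathcal E'$.
>
> **3)** If $\mathcal E_{i+1}=\mathcal E_i$, set $\mathcal E_j=\mathcal E_i$ for all $j>i$ and return $\infty$.
>
> **4)** Set $z_{i+1}=z$. If $\mathcal E_{i+1}=\{0\}$, set $\mathcal E_j=\{0\}$ for all $j>i$ and return $i+1$.
>
> **5)** Replace $y$ by $(y,z)$, $\xi$ by $\xi'$ and $i$ by $i+1$, and go to step 2.

The algorithm stops after at most $n$ passes. With $c_0$ the largest constant met, every Koopman model satisfies, for $N\ge n+\nu$,

$$\|P|_{\mathcal E_i}\|\le(c_0\Lambda_N)^i\|P\|,\qquad i\ge0.\tag{15}$$

**Theorem 1 (Accuracy versus conditioning).** Let Assumption 1 hold, let $N\ge n+\nu$, and let $r$ be the depth of the plant. There are constants $c,\bar c>0$ with the following properties.

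(a) If $r=\infty$, every Koopman model satisfies $\Lambda_N\ge c$.

(b) If $2\le r<\infty$, every Koopman model satisfies

$$\Lambda_N\ge c\,\kappa(\Psi)^{-1/(r-1)}.$$

(c) Suppose that a cascade form with $r<\infty$ blocks is valid on $\mathcal X\times\mathcal P$. If $r=1$, some model of order $n$ has $\Lambda_N=0$. If $r\ge2$, then for every sufficiently large $\bar\kappa$ there is a model of order $n$, with $A$ independent of $\bar\kappa$, such that

$$\kappa(\Psi)\le\bar\kappa,\qquad\Lambda_N\le\bar c\,\bar\kappa^{-1/(r-1)}.$$

(d) Algorithm 1 returns $r$.

**Proof.** If the algorithm returns a finite number, (8) shows that it has produced a cascade form with that many blocks. Its output is therefore at least $r$.

(a) The algorithm must stop with $\mathcal E_{i+1}=\mathcal E_i\ne\{0\}$. Since $P$ is injective, (9) gives $c_0\Lambda_N\ge1$.

(b) By (6) and (15),

$$\mathcal E_i\ne\{0\}\quad\Longrightarrow\quad 1\le(c_0\Lambda_N)^i\,\kappa(\Psi).\tag{16}$$

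This applies with $i=r-1$, because the output is at least $r$.

(c) For $0<\epsilon\le1$, take any $B$ and

$$\Psi_\epsilon=(z_1,\epsilon z_2,\dots,\epsilon^{r-1}z_r),\qquad A=\operatorname{diag}(A_1,\dots,A_r).\tag{17}$$

Let $\ell$ be a Lipschitz constant of all the $g_i$, and let $\delta$ be the difference of two lifted states. Under a common $p$, the first blocks of the two residuals agree. For $i\ge2$, the vectors $(z_1,\dots,z_{i-1})$ differ by at most $\epsilon^{-(i-2)}\|\delta\|$. The $i$-th residual blocks thus differ by at most $\ell\epsilon\|\delta\|$. Hence

$$L_s\le\sqrt{r-1}\,\ell\epsilon,\qquad\kappa(\Psi_\epsilon)\le\kappa(\Theta)\,\epsilon^{-(r-1)}.$$

For $r=1$, (5) gives $\Lambda_N=0$. Otherwise choose $\epsilon=(\kappa(\Theta)/\bar\kappa)^{1/(r-1)}$ and use (5).

(d) Only finite $r$ remains. Shrink $\mathcal X$ and $\mathcal P$ until (c) applies, which does not affect the subspaces $\mathcal E_i$. If $\mathcal E_r\ne\{0\}$, then (16) with $i=r$ contradicts (c). $\square$

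**Corollary 1 (Vanishing Lipschitz constants).** Under Assumption 1, the following are equivalent.

(i) The plant has finite depth.

(ii) On sufficiently small $\mathcal X$ and $\mathcal P$, some sequence of models has bounded $\|A\|$ and $L_s,L_u\to0$.

(iii) On some choice of $\mathcal X$ and $\mathcal P$, the infimum of $\Lambda_{2n}$ over all models is zero.

**Proof.** Theorem 1(c) and Remark 1 give (i)$\Rightarrow$(ii). Inequality (5) gives (ii)$\Rightarrow$(iii). Since $2n\ge n+\nu$, Theorem 1(a) gives (iii)$\Rightarrow$(i). $\square$

**Remark 3.** The limit considered in [2, Remark 5] does not make the plant equivalent to a linear one. For $2\le r<\infty$, the local infimum of $L_s$ is zero, but no model attains it.

With additive disturbances, the conclusion becomes global and explicit. Define

$$\mathcal J=\operatorname{span}\{J(x,u)-A_0:(x,u)\in\mathcal X\times\mathcal U\},\qquad\mathcal F_0=\mathbb R^n,\qquad\mathcal F_{i+1}=\sum_{l=0}^{n-1}A_0^l\,\mathcal J\mathcal F_i,$$

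where $\mathcal J\mathcal F_i$ is the span of all $\Delta v$ with $\Delta\in\mathcal J$ and $v\in\mathcal F_i$.

**Theorem 2 (Global form under disturbances).** In the disturbed case, let $A_0$ be invertible and let $f$ be real analytic near $\mathcal X\times\mathcal U$. Then

$$r=\min\{i:\mathcal F_i=\{0\}\},\qquad\min\emptyset=\infty .$$

If $r<\infty$, a cascade form with $r$ blocks and linear $\Theta$ is valid on all of $\mathcal X\times\mathcal P$. Thus Theorem 1 holds for $N\ge n+1$ without any smallness condition on the sets.

**Proof.** The subspaces $\mathcal F_i$ are nested and $A_0$-invariant. Suppose that $\mathcal F_j$ is the first to vanish. Choose linear coordinates with $\mathcal F_i=\{z_1=\dots=z_i=0\}$. Then $A_0$ is block lower triangular and every member of $\mathcal J$ is strictly block lower triangular.

By analyticity, $J-A_0\in\mathcal J$ on an open convex neighborhood of $\mathcal X\times\mathcal U$, which we choose so that $Df$ is bounded on it. Let $A_i$ be the diagonal blocks of $A_0$. By convexity, $z_i^+-A_iz_i$ depends only on $(z_1,\dots,z_{i-1},p)$. It has a bounded derivative on a convex domain, so it is Lipschitz. This gives a valid cascade form and $r\le j$.

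It remains to show that $\mathcal F_i\ne\{0\}$, with $i\ge1$, implies $r>i$. By analyticity, $\mathcal J$ is spanned by matrices $\Delta=J(x,u)-A_0$ with $(x,u)$ arbitrarily small. Since $A_0$ is invertible, every power of $A_0$, including $I$, is a linear combination of $A_0,\dots,A_0^n$. Hence there is a nonzero product

$$\Pi=\Delta_1A_0^{k_1}\cdots\Delta_iA_0^{k_i},\qquad1\le k_l\le n,$$

with each $\Delta_l$ of this type.

Each factor $\Delta A_0^k$ comes from a loop of length $k+1\le n+1$. The loop rests at the origin for $k-1$ steps, moves to $x$ with $p=(0,x)$, and returns with $p=(u,-f(x,u))$. Its Jacobian is $J(x,u)A_0^k$, so $M_{\mathbf p}-A_0^{k+1}=\Delta A_0^k$.

On any sets $\mathcal X$ and $\mathcal P$, however small, Proposition 1 now gives $\Lambda_{n+1}\ge c\,\kappa(\Psi)^{-1/i}$ with some $c>0$. By Theorem 1(c), this excludes $r\le i$. $\square$

### 3.3 Closed-loop analysis

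The controller in [2] uses a gain $K$ for which $F=A+BK$ is Schur stable, and obtains convergence to the origin from a small-gain argument. We use the standard $\ell_1$ form of the small-gain condition:

$$\Gamma:=(L_s+L_u\|K\|)\,\Sigma<1,\qquad\Sigma:=\sum_{t=0}^\infty\|F^t\|.\tag{18}$$

One might expect (18) to become easier to satisfy as $L_s$ decreases. However, $\Sigma$ can be forced to grow faster than $1/L_s$.

**Theorem 3 (Accuracy can exclude small gain).** Consider the nominal case with $m=1$ under Assumption 1. Suppose that $A_0|_{\mathcal E_i}$ has an eigenvalue of modulus greater than one, for a subspace $\mathcal E_i$ from Algorithm 1 with $i\ge1$. For every $a>0$ there is $c>0$ with the following property. If $\|A\|\le a$, $\Psi$ is differentiable at the origin, and (18) holds for some $K$, then

$$\Sigma\,L_s^{\,i}\ge c.\tag{19}$$

In particular, if $i\ge2$, no such model with $L_s\le c^{1/(i-1)}$ satisfies (18), whatever its order and whatever the gain.

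**Proof.** Here $P=D\Psi(0)$. Differentiating (3) at the origin gives

$$\|(PA_0-AP)v\|\le L_s\|Pv\|,\qquad\|PB_0-B\|\le L_u .$$

Put $K_0=KP$ and $F_0=A_0+B_0K_0$. The vectors $\delta_t=PF_0^tv$ then satisfy $\|\delta_{t+1}-F\delta_t\|\le(L_s+L_u\|K\|)\|\delta_t\|$. By variation of constants, the sums $S_j=\sum_{t=0}^j\|\delta_t\|$ obey

$$S_j\le\Sigma\|Pv\|+\Gamma S_{j-1},\qquad S_{-1}=0.$$

Since $\Gamma<1$, these sums are bounded. As $P$ is injective, $F_0$ is Schur stable. The same recursion gives

$$\|PF_0^tv\|\le n\Sigma\|Pv\|,\qquad0\le t<n.\tag{20}$$

Let $\mathcal K$ be the set of all row vectors $K_0$ with $\rho(A_0+B_0K_0)\le1$. It is compact, because for a controllable single-input pair the map from $K_0$ to the coefficients of the characteristic polynomial is an affine bijection.

For $K_0\in\mathcal K$, consider the $F_0$-invariant subspace $\mathcal S=\sum_{t<n}F_0^t\mathcal E_i$. If $K_0$ vanished on $\mathcal E_i$, then $F_0$ would inherit the unstable eigenvalue. So $K_0v\ne0$ for some $v\in\mathcal E_i$. Since $B_0K_0v=F_0v-A_0v\in\mathcal S$, we get $B_0\in\mathcal S$. Controllability of $(F_0,B_0)$ gives $\mathcal S=\mathbb R^n$.

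By compactness of $\mathcal K$, every unit vector can therefore be written as $\sum_{t<n}F_0^tv_t$, with $v_t\in\mathcal E_i$ and $\sum_t\|v_t\|\le c_1$ for a fixed $c_1$. From (20) and (15),

$$\|P\|\le c_1n\Sigma\,\|P|_{\mathcal E_i}\|\le c_1n\Sigma\,(c_0\Lambda_{2n})^i\|P\|.$$

Since $L_s\le\Gamma<1$, inequality (5) applies and yields (19). Finally, $\Sigma L_s<1$ and (19) give $L_s^{\,i-1}>c$. $\square$

**Remark 4.** The condition printed in [2, Theorem 3] has the norm outside the sum, and $K^\top K$ in place of $\|K\|$. Theorem 3 concerns the form (18). Also, convergence alone needs only a bound $\|w\|\le L_s'\|\Psi(x)\|+L_u'\|u\|$ relative to the origin. Such constants can be smaller than the Lipschitz constants (3), and the results here do not bound them.

## 4 Worked examples

The three plants of [2] are discretized by the forward Euler method, with the sampling periods $T$ used there. All conclusions below are analytic.

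### 4.1 Van der Pol oscillator and inverted pendulum

Both plants have the form $f(x,u)=(x_1+Tx_2,\ x_2+T\varphi(x,u))$. For the oscillator, $\varphi=2x_2-10x_1^2x_2-0.8x_1-u$ and $T=0.01$. For the pendulum, $\varphi=4g\sin x_1-3u\cos x_1$ and $T=0.005$. In both cases $A_0$ is invertible.

Consider the disturbed case. We have $\mathcal J\mathbb R^2=\operatorname{span}\{e_2\}$, and the first entry of $A_0e_2$ is $T\ne0$. Hence $\mathcal F_1=\mathbb R^2$ and $r=\infty$. For each plant, $\Lambda_3$ therefore has a positive lower bound over all liftings. So does $L_s$, under any fixed bound on $\|A\|$.

### 4.2 Non-affine system

The third plant of [2] has the same form with

$$\varphi=x_1^2+0.15u^3+0.1(1+x_2^2)u+\sin(0.1u),$$

where $T=0.005$, $|x_i|\le2.5$, $|u|\le25$ and $N=30$. We show that, even without disturbances, every Koopman model satisfies

$$\Lambda_{30}\ge0.29.\tag{21}$$

Starting at the origin, choose inputs such that $x_2(t)=2(-1)^{t+1}$ for $t=1,\dots,28$ and $x_2(29)=0$. Then $x_1(t)\in\{0,0.01\}$ and $x(29)=0$. All inputs have modulus below $18$. In the 27 transitions between $2$ and $-2$, we have $|u|>17$ and $x_2u<0$. Since $\partial_u\varphi>0$, the last two inputs give the endpoint map rank two. The sequence is thus a loop.

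Along this loop,

$$J_t=\begin{bmatrix}1&T\\ \beta_t&d_t\end{bmatrix},\qquad0\le\beta_t\le10^{-4},\qquad0<d_t=1+0.001\,x_2(t)u(t)\le1,$$

and $d_t\le0.966$ in those 27 transitions.

Compare the product $M_{\mathbf p}$ term by term with the product in which all $\beta_t=10^{-4}$ and all $d_t=1$. Put $\omega=29\sqrt{10^{-4}T}<0.0206$. The comparison product has diagonal entries at most $\cosh\omega$, and the product of its off-diagonal entries is at most $\sinh^2\omega$. It also dominates $A_0^{29}$ entrywise. Hence $\Pi=M_{\mathbf p}-A_0^{29}$ satisfies

$$\Pi_{22}\le0.966^{27}+(\cosh\omega-1)-1<-0.606,\qquad|\Pi_{12}\Pi_{21}|<0.021^2.$$

Because $\det(\Pi-\Pi_{22}I)=-\Pi_{12}\Pi_{21}$, some eigenvalue lies within $0.021$ of $\Pi_{22}$. Thus $\rho(\Pi)>0.58$, and Proposition 1 gives (21).

### 4.3 A cascade with three blocks

Consider the nominal plant

$$x_1^+=\tfrac12x_1+u,\qquad x_2^+=\tfrac12x_2+x_1+x_1^2,\qquad x_3^+=2x_3+x_2+x_2^2.$$

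It satisfies Assumption 1, and $r\le3$. For small $\theta$, the implicit function theorem gives a loop of length four whose intermediate states are

$$\theta(1,0,0),\qquad\theta(-\tfrac52,1,0)+O(\theta^2),\qquad\theta(1,-2,1)+O(\theta^2).$$

The matrix $M_{\mathbf p}-A_0^4$ is strictly lower triangular. Its $(2,1)$ entry is $-\theta/8+O(\theta^2)$ and its $(3,2)$ entry is $\theta/2+O(\theta^2)$, so its square is nonzero for small $\theta\ne0$. Proposition 1 and Theorem 1(c) then exclude $r\le2$. Thus $r=3$, and the optimal value of $\Lambda_6$ has exact order $\bar\kappa^{-1/2}$.

Let $S=\operatorname{diag}(1,\epsilon,\epsilon^2)$ with $0<\epsilon\le1$, and take

$$\Psi(x)=Sx,\qquad A=SA_0S^{-1},\qquad B=SB_0 .$$

These models are controllable and have $\|A\|\le3$, $L_u=0$ and $L_s=O(\epsilon)$. By (15), $\|S|_{\mathcal E_2}\|=O(\epsilon^2)$. Since $\mathcal E_2\ne\{0\}$, it follows that $\mathcal E_2=\operatorname{span}\{e_3\}$. This subspace carries the eigenvalue $2$, so Theorem 3 applies with $i=2$.

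Now fix a stabilizing gain for $(A_0,B_0)$, and choose $\mathcal X$ small enough that the Jacobian linearization ($\epsilon=1$) satisfies (18). On this same set, $L_s$ can be made arbitrarily small. Yet among all models with $\|A\|\le3$ and $\Psi$ differentiable at the origin, every one with sufficiently small $L_s$ violates (18) for every gain. Minimizing $L_s$ over the observables therefore loses a certificate that the plain linearization has.

## 5 Conclusions

For smooth plants with an invertible, controllable linearization, bi-Lipschitz liftings can make the residual over $2n$ steps arbitrarily small in Lipschitz norm, locally, exactly when the plant is a feedforward cascade of linear blocks. For finite depth $r\ge2$, the optimal constant has order $\kappa^{-1/(r-1)}$, and $n$ observables attain this order. The result is global for analytic plants with full-dimensional additive disturbances. Theorem 3 shows that a smaller Lipschitz constant can rule out a small-gain certificate, so the two should be designed together. Bilinear models, liftings that use past inputs, and plants that violate Assumption 1 are not covered.

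## Appendix: Short horizons

The horizon matters only when $\|A\|$ is unrestricted, by (5). In that case, the number $2n$ in Corollary 1 is optimal.

**Proposition 3 (Sharpness of the horizon).** For every $n\ge1$, there is a nominal plant satisfying Assumption 1 with $\inf\Lambda_{2n-1}=0$ and $\inf\Lambda_{2n}>0$, where the infima range over all Koopman models.

**Proof.** Let $\phi(s)=s+s^2$, and take $x_i^+=x_{i+1}$ for $i<n$ and $x_n^+=\phi(x_1)+u$. Assumption 1 holds with $\nu=n$. For a plant with a cascade form, $\det J=\prod_i\det A_i$ at every equilibrium near the origin. Here the equilibria $x=(s,\dots,s)$, $u=-s^2$ have $|\det J|=|1+2s|$. Hence $r=\infty$ and $\inf\Lambda_{2n}>0$.

For $0<\epsilon\le1$, take

$$\Psi=\big(x_1,\epsilon x_2,\dots,\epsilon^{n-1}x_n,\ \epsilon^n\phi(x_1),\dots,\epsilon^{2n-1}\phi(x_n)\big).$$

Number the components from $0$ to $2n-1$, and let $(As)_i=s_{i+1}/\epsilon$ with $s_{2n}=0$.

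For two trajectories with common inputs, component $i$ of the lifted difference at time $k$ has the form $\epsilon^id_{k+i}$ for a scalar sequence $d_j$. Moreover $|d_{j+n}|\le\ell|d_j|$, where $\ell$ is a Lipschitz constant of $\phi$ on an interval containing all coordinates of $\mathcal X$.

The prediction by $A^k$ is exact in component $i$ if $k+i<2n$, and is zero otherwise. In the second case put $j=k+i-2n$. If $k\le2n-1$, then $j\le i-1$, and the error is at most

$$\epsilon^i|d_{j+2n}|\le\ell^2\epsilon\cdot\epsilon^j|d_j|.$$

Distinct $i$ give distinct $j$, so $\Lambda_{2n-1}\le\ell^2\epsilon$. $\square$

For analytic plants in the disturbed case, the one-step problem with unrestricted $A$ also has a complete answer. We use Levitzki's theorem: every multiplicative semigroup of nilpotent real $n\times n$ matrices is strictly triangular in a common basis [15].

**Proposition 4 (One step, unrestricted model matrix).** In the disturbed case, let $f$ be real analytic near $\mathcal X\times\mathcal U$. The infimum of $L_s$ over all Koopman models is zero if and only if the matrices $G(x,u)=J(x,u)-J(x,0)$, for $(x,u)\in\mathcal X\times\mathcal U$, are strictly triangular in a common basis.

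**Proof.** *Necessity.* For small $x$, $x'$ and $u$, a disturbance moves $x$ to $x'$ under either of the controls $u$ and $0$. If $\Psi$ is differentiable at $x$ and $x'$, differentiating (3) for both transitions and subtracting gives

$$\|D\Psi(x')G(x,u)v\|\le2L_s\|D\Psi(x)v\|.$$

Chaining this inequality around a cycle of $k$ such points shows that

$$\rho\big(G(x_k,u_k)\cdots G(x_1,u_1)\big)\le(2L_s)^k.$$

By continuity, this holds for all small $(x_j,u_j)$. If $\inf L_s=0$, all these products are nilpotent. Levitzki's theorem gives a common basis near the origin, and analyticity extends the triangular form to $\mathcal X\times\mathcal U$.

*Sufficiency.* Use linear coordinates in which $G$ is strictly lower triangular. With $S=\operatorname{diag}(1,\epsilon,\dots,\epsilon^{n-1})$, we have $\|SGS^{-1}\|=O(\epsilon)$ uniformly. Take

$$\Psi(x)=\big(Sx,\ \epsilon^nSf(x,0)\big),\qquad A=\begin{bmatrix}0&\epsilon^{-n}I\\0&0\end{bmatrix}.$$

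Up to terms that depend only on $p$, the two residual blocks are $S(f(x,u)-f(x,0))$ and $\epsilon^nSf(f_p(x),0)$. Between $x$ and $x'$, each changes by at most $O(\epsilon)\|S(x-x')\|$. For the first block this follows from the convexity of $\mathcal X$, and for the second from $\|S^{-1}\|=\epsilon^{1-n}$. Hence $L_s=O(\epsilon)$. $\square$

With disturbances, the oscillator and the pendulum of Section 4.1 satisfy this condition. For them $L_s$ can tend to zero, but only with $\|A\|\to\infty$. The plant of Section 4.2 has $G=0.2Tx_2u\,e_2e_2^\top$, so in the disturbed case its $L_s$ is bounded away from zero over all models.
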